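\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[mathscr]{euscript}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\EE}{\mathbb E}
\newcommand{\J}{\mathscr J}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Risk-sensitive games over an ergodic flow]{Zero-sum risk-sensitive games with finitely many modes over an ergodic flow: long-run value and saddle points without irreducibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies zero-sum risk-sensitive games over long horizons for a class of piecewise deterministic Markov processes. The state consists of a point moved by an ergodic probability-preserving flow and one of finitely many modes. Jumps change only the mode. The action sets are compact, and the transition and cost rates are continuous in the actions, measurable in the state and dominated by an integrable function. No irreducibility, Lyapunov or small-cost condition is imposed. For every nonzero risk parameter we solve a multichain ergodic Shapley equation. We deduce that, from almost every initial point, the finite-horizon value per unit time converges and the long-run game has a Markov saddle point in which one of the two strategies is stationary. Convergence can fail if the transition rates are only in weak $L^1$. In the risk-neutral case it fails, for a four-mode game with bounded rates, over every ergodic flow other than a fixed point.
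\end{abstract}

\maketitle

\section{INTRODUCTION}

This paper asks whether the value of a risk-sensitive piecewise deterministic Markov game obeys an ergodic theorem when its flow does. Golui \cite{Go} studied such games on a finite horizon $T$, through a Shapley equation written along the flow. Discounted risk-neutral games were treated earlier in \cite{CD}. If there are no jumps, the value $\J_T^*$ is an integral along an orbit, and Birkhoff's theorem gives the limit of $\J_T^*/T$. Our aim is to decide whether the limit survives when two opposing players control jumps between finitely many copies of the flow, and whether they can attain it without knowing $T$.

We take the state space $E\times I$, where $E$ carries an ergodic flow and $I$ is a finite set of modes. The flow may describe a periodic or quasi-periodic load, or any stationary ergodic environment whose course is known to both players. The players control the jumps of the mode. Rates may vanish on arbitrary measurable sets of states and actions, subject to continuity in the actions. So a player may be able to trap the process, and the long-run value may depend on the initial mode. Jumps that move the point of $E$ are not considered.

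Much is known when there is no flow. Risk-neutral games with finitely many states and actions have a limit value \cite{BK}; see \cite{Ne} for continuous time. With compact action sets they need not have one \cite{Vi,SV}. Risk-sensitive average games for continuous-time Markov chains are solved in \cite{GKP,GGPP} under irreducibility and stability conditions. For one controller with finitely many states and actions, reducible multiplicative problems are handled by a decomposition into classes; see, for instance, \cite{Zi}.

With a flow, the problem belongs to random Perron--Frobenius theory. The linear theory is developed in \cite{AGD,MS,BLSS}. The nonlinear theorems of \cite{EP,BEP} produce a measurable eigenvector when some iterate of the cocycle is strictly monotone, and hence strictly decreases Hilbert's projective metric. This hypothesis fails for our games. It cannot simply be replaced by a topological argument, because Brouwer's theorem has no random analogue \cite{OO}. The closest result without irreducibility is the multiplicative ergodic theorem of Bousch and Mairesse \cite{BM} for uniformly topical maps; see \cite{Me} for the max-plus case. That theorem gives the existence of growth rates. We do not use it, and have not determined whether our operators meet its hypotheses.

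To our knowledge, neither a solution of the ergodic equation nor a saddle point was previously available in the present setting. Theorem \ref{thm:shapley} shows that the modes split into ordered classes, each of which carries a positive measurable solution of an ergodic Shapley equation. In each class the minimizer is confined to actions that cannot lead to an earlier class. The main difficulty is to choose the classes so that their growth rates are nonincreasing, although each new restriction on the minimizer tends to raise the cost. Theorem \ref{thm:main}, our main result, then gives the long-run value and an exact saddle point from almost every initial point. Only the compactness, continuity and integrability conditions of Assumptions \ref{as:cont} and \ref{as:int} are used. In games of perfect information both strategies are deterministic and stationary. We also obtain convergent upper and lower bounds for the long-run value, and uniform convergence for quasi-periodic games with finite action sets and analytic rates. The nonzero risk parameter is essential: the risk-neutral analogue is false over every ergodic flow that actually moves.

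Section 2 describes the model. Section 3 contains the assumptions, the Feynman--Kac formula and the restricted games. The ergodic Shapley equation is solved in Section 4, and the saddle point is constructed in Section 5. Section 6 gives the counterexamples.

\section{The game model}

The game
\[
\mathbb M:=\{E,\phi,m,I,(A(x,i)\subset A,\ B(x,i)\subset B),q,c\}
\]
is specified by the following data.
\begin{itemize}
\item $E$ is a Borel space and $\phi:E\times\R\to E$ is a Borel flow. We write $x_t:=\phi(x,t)$, so that $x_0=x$ and $(x_s)_t=x_{s+t}$. The probability measure $m$ on $E$ is invariant and ergodic for $\phi$, and $m(f):=\int f\,dm$.
\item $I=\{1,\dots,n\}$ is the set of modes.
\item $A$ and $B$ are compact metric spaces. The nonempty sets $A(x,i)$ and $B(x,i)$ of admissible actions of players 1 and 2 have Borel graphs.
\item The transition rates $q(j|x,i,a,b)$ are Borel, nonnegative for $j\ne i$, and sum to zero over $j\in I$. For $U\subset I$ we put $q(U|\cdot):=\sum_{j\in U}q(j|\cdot)$.
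\item The Borel function $c(x,i,a,b)$ is the rate at which player 2 pays player 1.
\end{itemize}
This is the model of \cite{Go} on $S=E\times I$, with time-homogeneous data and jumps that preserve the first coordinate. A bounded terminal cost would not affect our results, so we omit it. We denote by $P(Y)$ the set of probability measures on $Y$, and extend $q$ and $c$ bilinearly to mixed actions.

Once $x$ is fixed, only the mode $\xi_t$ is random.

\begin{definition}
An admissible feedback strategy of player 1 is a process $\pi^1_t\in P(A(x_t,\xi_{t-}))$ that is predictable for the history of $\xi$. It is \emph{Markov} if it is a Borel function of $(t,x_t,\xi_{t-})$, \emph{stationary} if it is a Borel function of $(x_t,\xi_{t-})$, and \emph{deterministic} if its values are Dirac measures. The same terms are used for player 2.
\end{definition}

Suppose that $q$ and $c$ are bounded along the orbit of $x$ by a locally integrable function of time. Then each pair of strategies determines a unique law under which $\xi_0=i$ and $\xi$ jumps to $j\ne\xi_{t-}$ with intensity $q(j|x_t,\xi_{t-},\pi^1_t,\pi^2_t)$; see \cite{Ja}. There is no explosion. For a risk parameter $\lambda\ne0$, set
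\[
Z_t:=\exp\Big(\lambda\int_0^tc(x_s,\xi_s,\pi^1_s,\pi^2_s)\,ds\Big),\qquad
\J_T^{\pi^1,\pi^2}(x,i):=\frac1\lambda\ln\EE^{\pi^1,\pi^2}_{x,i}[Z_T].
\]
Player 1 maximizes and player 2 minimizes. The value for horizon $T$ is denoted by $\J^*_T(x,i)$.

\begin{definition}\label{def:value}
A pair $(\pi^{*1},\pi^{*2})$ is a \emph{long-run saddle point} at $(x,i)$, with \emph{long-run value} $\chi$, if
\[
\lim_{T\to\infty}\frac1T\inf_{\pi^2}\J_T^{\pi^{*1},\pi^2}(x,i)=\chi=\lim_{T\to\infty}\frac1T\sup_{\pi^1}\J_T^{\pi^1,\pi^{*2}}(x,i).
\]
\end{definition}

In this case $\J_T^*(x,i)/T\to\chi$, and the pair is a saddle point for both of the average criteria $\limsup_T\J_T/T$ and $\liminf_T\J_T/T$.

\begin{remark}\label{rem:sign}
Replacing $(\lambda,c)$ by $(-\lambda,-c)$ changes the sign of $\J_T$. Every result for $\lambda>0$ therefore holds for $\lambda<0$ with the players exchanged. In Sections 3--5 we take $\lambda>0$.
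\end{remark}

\section{Preliminaries}

The following two assumptions are in force throughout Sections 3--5.

\begin{assumption}\label{as:cont}
For each $(x,i)$, the sets $A(x,i)$ and $B(x,i)$ are compact, and $c(x,i,a,b)$ and $q(j|x,i,a,b)$ are continuous in $(a,b)$.
\end{assumption}

\begin{assumption}\label{as:int}
There is a Borel function $W\in L^1(m)$ such that
$|c(x,i,a,b)|+|q(i|x,i,a,b)|\le W(x)$ for all $x$, $i$ and admissible $a,b$.
\end{assumption}

Put $M_{ij}(x,a,b):=q(j|x,i,a,b)+\lambda c(x,i,a,b)\delta_{ij}$ and $K:=(2+\lambda)W$, so that $\sum_j|M_{ij}|\le K$. For $u\in\R^n$ define
\[
F_i(x,u):=\max_{\mu\in P(A(x,i))}\ \min_{\nu\in P(B(x,i))}\ \sum_jM_{ij}(x,\mu,\nu)u_j .
\]
We use the measurable minimax theorem \cite{No} in the following form. If the action sets are compact with Borel graphs, and the payoff is Borel and continuous in the actions, then the mixed game has a Borel value and both players have Borel optimal selectors. We also fix a stationary strategy $\sigma$ of player 1 such that $\sigma(x,i)$ has support $A(x,i)$. One may take $\sigma=\sum_{k\ge1}2^{-k}\delta_{a_k}$ for a pointwise dense sequence of Borel selectors $a_k$.

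The map $F(x,\cdot)$ is positively homogeneous and $K(x)$-Lipschitz for $\|\cdot\|_\infty$. Since $M_{ij}\ge0$ for $j\neq i$,
\begin{equation}\label{eq:coop}
\begin{gathered}
F_i(x,u)\ge F_i(x,v)\quad\text{if }u\ge v\text{ and }u_i=v_i,\\
F_i(x,u)\ge-K(x)u_i\quad\text{if }u\ge0 .
\end{gathered}
\end{equation}
We write $\one_U$ for the indicator vector of $U$, $\one:=\one_I$, and $|u|:=\sum_i|u_i|$. Vectors indexed by a subset of $I$ are extended by zero. Let $\Delta:=\{p\in\R^n_+:|p|=1\}$, and let $\Delta_D$ consist of the points of $\Delta$ whose support is exactly $D$.

A \emph{full set} is a flow-invariant Borel subset of $E$ of measure one. If a Borel property holds $m$-a.e., then by Fubini's theorem there is a full set of $x$ for which it holds at $x_t$ for almost every $t$. If $f\in L^1(m)$, Birkhoff's theorem gives a full set on which $t\mapsto f(x_t)$ is locally integrable and
\begin{equation}\label{eq:birk}
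\sup_{0\le t\le T}\Big|\int_t^T\big(f(x_{\pm s})-m(f)\big)\,ds\Big|=o(T).
\end{equation}
We discard the complements of countably many full sets without further comment. A Borel function $f$ is \emph{absolutely continuous along the flow} if there is a Borel function $L^\phi f$ such that, on a full set, $f(x_t)-f(x)=\int_0^tL^\phi f(x_s)\,ds$ for all $t$.

\begin{lemma}\label{lem:temp}
Let $f$ be absolutely continuous along the flow, with $(L^\phi f)^+\in L^1(m)$. Then $L^\phi f$ is integrable with mean zero, and $\sup_{0\le t\le T}|f(x_t)|=o(T)$ on a full set.
\end{lemma}

\begin{proof}
By Birkhoff's theorem, $(f(x_t)-f(x))/t$ converges a.e.\ to $m(L^\phi f)\in[-\infty,\infty)$. By invariance of $m$, it converges to zero in measure. Hence $m(L^\phi f)=0$, and \eqref{eq:birk} gives the last assertion.
\end{proof}

The next lemma is the finite-horizon theory of \cite{Go}, in the simple form that we need.

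\begin{lemma}\label{lem:FK}
Let $t\mapsto K(x_t)$ be locally integrable.
\begin{enumerate}
\item[(a)] For every absolutely continuous $w:[0,T]\to\R^n$ and all strategies,
\begin{multline*}
\EE^{\pi^1,\pi^2}_{x,i}[Z_Tw_{\xi_T}(T)]-w_i(0)\\
=\EE^{\pi^1,\pi^2}_{x,i}\int_0^TZ_t\Big(\dot w_{\xi_t}(t)+\sum_jM_{\xi_tj}(x_t,\pi^1_t,\pi^2_t)w_j(t)\Big)dt .
\end{multline*}
\item[(b)] For $u\in\R^n_+$, let $\Psi_T(x)u:=w(0)$, where $-\dot w=F(x_t,w)$ and $w(T)=u$. The game with payoff $\EE_{x,i}[Z_Tu_{\xi_T}]$ has the value $(\Psi_T(x)u)_i$. In particular, $\lambda\J^*_T(x,i)=\ln(\Psi_T(x)\one)_i$.
\item[(c)] The map $\Psi_T(x):\R^n_+\to\R^n_+$ is continuous, order preserving and positively homogeneous. Moreover, $\Psi_{s+t}(x)=\Psi_s(x)\Psi_t(x_s)$ and
\begin{equation}\label{eq:bounds}
e^{-\int_0^TK(x_t)dt}\,u\le\Psi_T(x)u\le e^{\int_0^TK(x_t)dt}\,\|u\|_\infty\one .
\end{equation}
\end{enumerate}
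\end{lemma}

\begin{proof}
Between jumps, $Z_tw_{\xi_t}(t)$ has derivative $Z_t(\dot w_{\xi_t}+\lambda cw_{\xi_t})$. A jump to $j$ changes it by $Z_t(w_j-w_{\xi_{t-}})$, which is bounded and predictable. Replacing the jump measure by its compensator gives (a).

The equation in (b) has a unique solution, Borel in $(T,x,u)$, by Picard iteration. If one player uses an optimal selector for $F_i(x_t,w(t))$, the integrand in (a) has the appropriate sign whatever the other does. This proves (b). Positivity, monotonicity and the upper bound in (c) follow from (b). The lower bound follows from \eqref{eq:coop}, and the remaining assertions from the differential equation.
\end{proof}

It is convenient to reverse time by setting $\Phi_t(x):=\Psi_t(x_{-t})$. Then $u(t)=\Phi_t(x)u$ solves $\dot u=F(x_{-t},u)$, and $\Phi_{t+s}(x)=\Phi_t(x_{-s})\Phi_s(x)$. The process $\ln\|\Phi_t(x)\one\|_\infty$ is subadditive and satisfies the bounds given by \eqref{eq:bounds}. Kingman's theorem \cite{Ki} yields a finite constant $\Lambda=\Lambda(\mathbb M)$ such that, a.e.\ and in $L^1(m)$,
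\begin{equation}\label{eq:top}
\lim_{t\to\infty}\frac1t\ln|\Phi_t(x)\one|=\Lambda=\inf_{T>0}\frac1T\int_E\ln\|\Psi_T(y)\one\|_\infty\,m(dy).
\end{equation}
This describes only the largest coordinate. To reach the others we restrict player 2.

\begin{definition}
For $U\subset I$ and $i\notin U$, let
\[
B_U(x,i):=\{b\in B(x,i):q(U|x,i,a,b)=0\text{ for all }a\in A(x,i)\}.
\]
The set $U$ is \emph{avoidable} if $B_U(x,i)\ne\emptyset$ for all $i\notin U$ and a.e.\ $x$. For avoidable $U\ne I$, the \emph{restricted game} $\mathbb M^U$ has modes $I\setminus U$, and $B_U(x,i)$ in place of $B(x,i)$. Its operators are denoted by $F^U$ and $\Psi^U$.
\end{definition}

We have $B_U(x,i)=\{b\in B(x,i):q(U|x,i,\sigma,b)=0\}$, so these sets are compact and have a Borel graph. On the null set where $B_U(x,i)$ is empty, we keep $B(x,i)$ and set the rates and the cost to zero. Thus $\mathbb M^U$ again satisfies Assumptions \ref{as:cont} and \ref{as:int}. Safe actions, and full randomization against unsafe ones, are familiar from concurrent reachability games \cite{AHK}.

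\begin{lemma}\label{lem:pen}
Let $i\notin U$.
\begin{enumerate}
\item[(a)] If $F_i(x,\one_U)=0$, then $B_U(x,i)\ne\emptyset$.
\item[(b)] If $U$ is avoidable, $B_U(x,i)\neq\emptyset$ and $u$ vanishes on $U$, then $F_i(x,u+N\one_U)\uparrow F^U_i(x,u)$ as $N\uparrow\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $q(U|x,i,a,\nu)=0$ for all $a$, then $\supp\nu\subset B_U(x,i)$ by continuity and nonnegativity. Applied to an optimal $\nu$, this gives (a). In (b), the left side increases to a limit $l\le F^U_i(x,u)$. Optimal mixed actions $\nu_N$ satisfy
\[
\sum_{j\notin U}M_{ij}(x,a,\nu_N)u_j+Nq(U|x,i,a,\nu_N)\le l\qquad\text{for all }a.
\]
A weak limit point $\nu$ is therefore carried by $B_U(x,i)$ and satisfies $\sum_{j\notin U}M_{ij}(x,a,\nu)u_j\le l$ for all $a$. Hence $F_i^U(x,u)\le l$.
\end{proof}

\begin{definition}
An \emph{eigenpair} of $\mathbb M$ with support $D\ne\emptyset$ consists of $\rho\in L^1(m)$ and a function $h:E\to\Delta_D$, absolutely continuous along the flow, such that
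\[
L^\phi h_i(x)+F_i(x,h(x))=\rho(x)h_i(x)\qquad\text{for }i\in D\text{ and a.e.\ }x.
\]
\end{definition}

For an eigenpair and $i\in D$, put $g_i(x):=F_i(x,h(x))/h_i(x)$. Then $g_i\ge-K$ and $L^\phi\ln h_i=\rho-g_i$. Lemma \ref{lem:temp} gives
\begin{equation}\label{eq:g}
g_i\in L^1(m),\qquad m(g_i)=m(\rho),\qquad\sup_{0\le t\le T}|\ln h_i(x_t)|=o(T).
\end{equation}

\section{The ergodic Shapley equation}

We first identify the top class of modes. Let
\[
P_t(x)p:=\frac{\Phi_t(x)p}{|\Phi_t(x)p|},\qquad\Theta_t(x,p):=(x_{-t},P_t(x)p),\qquad H(x,p):=\sum_iF_i(x,p).
\]
Then $\Theta$ is a semiflow on $E\times\Delta$, and
\begin{equation}\label{eq:FKh}
\ln|\Phi_t(x)p|=\int_0^tH(\Theta_s(x,p))\,ds .
\end{equation}
Call a Borel function $f(x,p)$ a \emph{test function} if it is continuous in $p$ and $\sup_p|f(\cdot,p)|\in L^1(m)$. The probability measures on $E\times\Delta$ with first marginal $m$ form a sequentially compact set for convergence against test functions \cite[Section 1.5]{Ar}. With $p^0:=\one/n$, we can therefore fix times $T_k\to\infty$ and such a measure $\eta$ for which
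\begin{equation}\label{eq:eta}
\eta(f)=\lim_{k\to\infty}\frac1{T_k}\int_0^{T_k}\!\!\int_Ef(\Theta_t(x,p^0))\,m(dx)\,dt
\end{equation}
for all test functions $f$. This is the Krylov--Bogolyubov construction. Since $f\circ\Theta_s$ is again a test function, $\eta$ is $\Theta$-invariant. Fix a set $D$ with
\begin{equation}\label{eq:D}
\eta(E\times\Delta_D)>0 .
\end{equation}

\begin{proposition}\label{prop:meas}
The set $D$ is avoidable. There is a Borel family of probability measures $\eta_x$ on $\Delta_D$ such that, for each $t\ge0$ and a.e.\ $x$, the map $P_t(x)$ sends $\eta_x$ to $\eta_{x_{-t}}$. Moreover, for a.e.\ $x$,
\begin{equation}\label{eq:rate}
\lim_{t\to\infty}\frac1t\ln|\Phi_t(x)p|=\Lambda\qquad\text{for all }p\in\Delta_D .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:bounds}, the support of $P_t(x)p$ can only grow with $t$. Its mean cardinality under $\eta$ is constant, so for $\eta$-a.e.\ $(x,p)$ the support does not change. Hence $\eta^D:=\eta(\,\cdot\mid E\times\Delta_D)$ is invariant. Its first marginal is invariant and absolutely continuous with respect to $m$, so it equals $m$ by ergodicity. Write $\eta^D(dx,dp)=m(dx)\eta_x(dp)$. Invertibility of $\phi$ and uniqueness of the disintegration give the asserted property of $\eta_x$.

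Let $i\notin D$. For $\eta^D$-a.e.\ $(x,p)$, the $i$th coordinate of $\Phi_t(x)p$ vanishes for all $t$, and so $F_i(\Theta_t(x,p))=0$ for almost all $t$. By invariance, $F_i=0$ $\eta^D$-a.e. For $p\in\Delta_D$ we have $F_i(x,p)\ge(\min_{j\in D}p_j)F_i(x,\one_D)\ge0$. Lemma \ref{lem:pen}(a) now shows that $D$ is avoidable.

By \eqref{eq:top}, \eqref{eq:FKh} and \eqref{eq:eta}, $\eta(H)=\Lambda$. By Birkhoff's theorem, $\lim_tt^{-1}\ln|\Phi_t(x)p|$ exists $\eta$-a.e.\ and has mean $\Lambda$. It is at most $\Lambda$ because $p\le\one$, so it equals $\Lambda$ $\eta$-a.e. Any two points of $\Delta_D$ are bounded by multiples of each other, and \eqref{eq:rate} follows.
\end{proof}

The measures $\eta_x$ need not be Dirac measures. The next proposition replaces them by a function of $x$. It uses the standard fact that a nonexpansive map which preserves a probability measure is an isometry on its support, followed by a monotone backward iteration in the manner of Loynes \cite{Lo}.

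\begin{proposition}\label{prop:eig}
The game $\mathbb M$ has an eigenpair $(h,\rho)$ with support $D$ and $m(\rho)=\Lambda$.
\end{proposition}

\begin{proof}
Since player 2 can avoid $D$, Lemma \ref{lem:FK} shows that $\Phi_t(x)$ preserves the nonnegative vectors with support $D$. Define $G_t(x)v:=\ln(\Phi_t(x)e^v)$ for $v\in\R^D$, with $\ln$ and $\exp$ taken coordinatewise on $D$. This map is order preserving and commutes with the addition of constants. Writing $\max v$ for the largest coordinate of $v$, we get
\begin{equation}\label{eq:nonexp}
\max(G_t(x)v-G_t(x)w)\le\max(v-w).
\end{equation}
In Steps 1--3, each relation holds for fixed times and a.e.\ $x$.

\emph{Step 1: normalization.} Let $\bar\eta_x$ be the law of $\ln p$ under $\eta_x$. The map $G_t(x)$ sends $\bar\eta_x$ to $\bar\eta_{x_{-t}}$ modulo constant vectors. Hilbert's distance $d(v,w):=\max(v-w)+\max(w-v)$ is unaffected by constants. So $\arctan d(G_t(x)v,G_t(x)w)$ and $\arctan d(v,w)$ have the same integral against $m(dx)\bar\eta_x(dv)\bar\eta_x(dw)$. By \eqref{eq:nonexp} and continuity, it follows that
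\begin{equation}\label{eq:iso}
\max(G_t(x)v-G_t(x)w)=\max(v-w)\qquad\text{for }v,w\in\Sigma_x,
\end{equation}
where $\Sigma_x$ is the closure of $\supp\bar\eta_x+\R\one_D$. Define
\[
\ell_x(v):=\int\big[\max(v-w)-\max(-w)\big]\,\bar\eta_x(dw).
\]
The integrand is bounded by $\|v\|_\infty$ and does not change when a constant is added to $w$. Also, $\ell_x(v+s\one_D)=\ell_x(v)+s$. For $v,v'\in\Sigma_x$, writing $G_t$ for $G_t(x)$, we obtain from \eqref{eq:iso}
\begin{align*}
\ell_{x_{-t}}(G_tv)-\ell_{x_{-t}}(G_tv')
&=\int\big[\max(G_tv-G_tw)-\max(G_tv'-G_tw)\big]\,\bar\eta_x(dw)\\
&=\ell_x(v)-\ell_x(v').
\end{align*}
Thus $\ell_{x_{-t}}(G_tv)-\ell_x(v)$ takes a single value $\kappa_t(x)$ on $\Sigma_x$. Integration against $\bar\eta_x$ shows that $\kappa_t$ is measurable.

Put $\tilde G_t(x):=G_t(x)-\kappa_t(x)\one_D$, and let $\gamma_x$ be the image of $\bar\eta_x$ under $v\mapsto v-\ell_x(v)\one_D$. Then $\tilde G_t(x)$ sends $\gamma_x$ exactly to $\gamma_{x_{-t}}$. The maps $\tilde G_{t+s}(x)$ and $\tilde G_t(x_{-s})\tilde G_s(x)$ differ by a translation and send $\gamma_x$ to the same probability measure. Hence they are equal.

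\emph{Step 2: compact invariant sets.} By \eqref{eq:iso}, $\tilde G_t(x)$ is an isometry for $\|\cdot\|_\infty$ on $\supp\gamma_x$. Therefore
\[
R(x,v):=\int\arctan\|v-w\|_\infty\,\gamma_x(dw)
\]
satisfies $R(x_{-t},\tilde G_t(x)v)=R(x,v)$ there. We have $R<\pi/2$, and $R(x,v)\to\pi/2$ as $\|v\|_\infty\to\infty$. For $R_0<\pi/2$ close enough to $\pi/2$, the invariant function $x\mapsto\gamma_x\{R(x,\cdot)\le R_0\}$ is a positive constant by ergodicity.

Let $C_x$ be the support of the restriction of $\gamma_x$ to $\{R(x,\cdot)\le R_0\}$. It is nonempty and compact, and $\tilde G_t(x)$ maps it isometrically onto $C_{x_{-t}}$. Its diameter and its coordinatewise maximum $\bar v(x)$ are essential suprema, and so are measurable in $x$. The diameter is invariant, hence a constant $\delta_0$.

\emph{Step 3: monotone iteration.} For $w\in C_x$ we have $w\le\bar v(x)\le w+\delta_0\one_D$. Applying $\tilde G_t(x)$ gives
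\[
\bar v(x_{-t})\le\tilde G_t(x)\bar v(x)\le\bar v(x_{-t})+\delta_0\one_D .
\]
Consequently, $v^t(x):=\tilde G_t(x_t)\bar v(x_t)$ satisfies $\bar v\le v^s\le v^t\le\bar v+\delta_0\one_D$ for $s\le t$. Let $v^\infty$ be its limit along the integers. From $\tilde G_s(x)v^t(x)=v^{t+s}(x_{-s})$ we obtain $\tilde G_s(x)v^\infty(x)=v^\infty(x_{-s})$. So a Borel version $h^0:E\to\Delta_D$ of $e^{v^\infty}/|e^{v^\infty}|$ satisfies $P_s(x)h^0(x)=h^0(x_{-s})$.

\emph{Step 4: a regular version.} By Fubini's theorem, there is a full set of $x$ such that $P_{t-s}(x_t)h^0(x_t)=h^0(x_s)$ for almost all pairs $s<t$. For such $x$ and almost every $t$, the continuous curve $s\mapsto P_{t-s}(x_t)h^0(x_t)$ agrees a.e.\ on $(-\infty,t]$ with $h^0(x_s)$. These curves are therefore restrictions of a single curve $\hat h_x:\R\to\Delta_D$. The function
\[
h(x):=\hat h_x(0)=\lim_{k\to\infty}k\int_0^{1/k}h^0(x_s)\,ds
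\]
is Borel, and $h(x_s)=\hat h_x(s)$. Hence $h(x_{-t})=P_t(x)h(x)$ for all $t\ge0$ on a full set. Differentiating in $t$ shows that $(h,\rho)$ is an eigenpair, with $\rho(x):=H(x,h(x))$ and $|\rho|\le nK$. Finally, \eqref{eq:FKh} and \eqref{eq:rate} give $m(\rho)=\Lambda$.
\end{proof}

We would like to repeat the construction in $\mathbb M^D$, but the properties obtained so far do not control the growth in that game. For example, let mode 1 be absorbing with zero cost. In mode 2, let player 2 choose between staying at cost rate one and jumping to mode 1 at rate one for free. Then $\{1\}$ is avoidable and supports an eigenpair with $m(\rho)=\Lambda=0$, yet $\Lambda(\mathbb M^{\{1\}})=\lambda>0$. The choice \eqref{eq:D} excludes this, because $\eta$ comes from trajectories with all coordinates positive.

\begin{proposition}\label{prop:order}
If $D\ne I$, every eigenpair $(h',\rho')$ of $\mathbb M^D$ satisfies $m(\rho')\le\Lambda$.
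\end{proposition}

\begin{proof}
Let $(h,\rho)$ be given by Proposition \ref{prop:eig}, let $D'$ be the support of $h'$, and suppose that $m(\rho')>\Lambda=m(\rho)$. Define
\[
d_N(x):=\max_{i\in D'}\frac{F^D_i(x,h'(x))-F_i(x,h'(x)+Nh(x))}{h_i'(x)} .
\]
By Lemma \ref{lem:pen}(b) and \eqref{eq:coop}, $d_N\downarrow0$ a.e. Moreover, $d_N\le\max_{i\in D'}(g'_i+K)$, where $g_i':=F^D_i(\cdot,h')/h'_i$ is integrable by \eqref{eq:g}. We can therefore fix $N\ge1$ and $\eps>0$ such that
\[
f:=\rho'-d_N-\rho-\eps
\]
has positive mean. Then $\zeta(x):=\sup_{s\ge0}\big(-\int_0^sf(x_v)\,dv\big)$ is finite and nonnegative on a full set. The identity
\[
\zeta(x_{-t})=-\int_{-t}^0f(x_v)\,dv+\sup_{s\ge-t}\Big(-\int_0^sf(x_v)\,dv\Big)
\]
shows that $t\mapsto\zeta(x_{-t})$ is locally absolutely continuous, with derivative at least $-f(x_{-t})$.

Fix a typical $x$, and evaluate all functions on $E$ at $x_{-t}$. Let $u(t):=\Phi_t(x)p^0$, whose coordinates are positive, and put
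\[
\alpha(t):=\min_{i\in D}\ln\frac{u_i(t)}{h_i},\qquad\beta(t):=\min_{i\in D'}\ln\frac{u_i(t)}{h'_i}.
\]
For almost every $t$, the derivative of each minimum equals that of any term attaining it. At an index attaining $\alpha$, the inequality $u\ge e^\alpha h$ is an equality. So $\dot u_i/u_i\ge g_i$ by \eqref{eq:coop}, while $\frac d{dt}\ln h_i=g_i-\rho$. Hence $\dot\alpha\ge\rho$.

If $\alpha-\beta\ge\ln N$, then $u\ge e^\beta(h'+Nh)$, with equality at an index attaining $\beta$. The same argument gives $\dot\beta\ge\rho'-d_N$ at almost all such times. Thus $y:=\alpha-\beta-\zeta-\ln N$ satisfies
\[
\dot y\le\dot\alpha-\rho'+d_N+f=(\dot\alpha-\rho)-\eps\qquad\text{a.e.\ on }\{y>0\}.
\]
Integrate the derivative of $y^+$ and use $\dot\alpha-\rho\ge0$. This yields
\[
\eps\,\mathrm{Leb}\{t\in[0,T]:y(t)>0\}\le y(0)^++\alpha(T)-\alpha(0)-\int_0^T\rho(x_{-t})\,dt .
\]
Since $|h|=1$, we have $\alpha(T)\le\ln|u(T)|=\Lambda T+o(T)$. The right side is therefore $o(T)$.

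Now consider the test function
\[
\psi(x,p):=\Big(\min_{i\in D}\frac{p_i}{h_i(x)}-Ne^{\zeta(x)}\min_{i\in D'}\frac{p_i}{h'_i(x)}\Big)^+\in[0,1].
\]
We have $\psi(\Theta_t(x,p^0))=0$ whenever $y(t)\le0$. By \eqref{eq:eta} and bounded convergence, $\eta(\psi)=0$. But $\psi(x,\cdot)>0$ on $\Delta_D$ for a.e.\ $x$, which contradicts \eqref{eq:D}.
\end{proof}

\begin{thm}\label{thm:shapley}
Let Assumptions \ref{as:cont} and \ref{as:int} hold, and let $\lambda>0$. There are a partition $I=D_1\cup\dots\cup D_r$, functions $\rho_1,\dots,\rho_r\in L^1(m)$, and functions $h_i:E\to(0,1]$, $i\in I$, absolutely continuous along the flow, with the following properties.
\begin{enumerate}
\item[(a)] Each set $U_k:=\bigcup_{l<k}D_l$, $1\le k\le r+1$, is avoidable.
\item[(b)] We have $\sum_{i\in D_k}h_i=1$ and, for $i\in D_k$ and a.e.\ $x$,
\begin{multline}\label{eq:shapley}
\rho_k(x)h_i(x)-L^\phi h_i(x)\\
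=\max_{\mu\in P(A(x,i))}\ \min_{\nu\in P(B_{U_k}(x,i))}\Big\{\lambda c(x,i,\mu,\nu)h_i(x)+\sum_{j\in D_k}q(j|x,i,\mu,\nu)h_j(x)\Big\}.
\end{multline}
\item[(c)] $m(\rho_1)\ge m(\rho_2)\ge\dots\ge m(\rho_r)$.
\end{enumerate}
The solution can be chosen so that $m(\rho_k)=\Lambda(\mathbb M^{U_k})$ for $1\le k\le r$.
\end{thm}

\begin{proof}
Start with $U_1=\emptyset$. Given an avoidable set $U_k\ne I$, apply Propositions \ref{prop:meas} and \ref{prop:eig} to $\mathbb M^{U_k}$. We obtain a nonempty set $D_k$, avoidable in that game, and an eigenpair $((h_i)_{i\in D_k},\rho_k)$ with $m(\rho_k)=\Lambda(\mathbb M^{U_k})$. Its equation is \eqref{eq:shapley}. The set $U_{k+1}=U_k\cup D_k$ is avoidable in $\mathbb M$. If $U_{k+1}=I$ we stop. Otherwise $(\mathbb M^{U_k})^{D_k}=\mathbb M^{U_{k+1}}$ outside a null set of $x$, and Proposition \ref{prop:order} gives $m(\rho_{k+1})\le m(\rho_k)$ at the next step.
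\end{proof}

\begin{remark}
The eigenvalues $\rho_k$ must be allowed to depend on $x$, even if the normalization of $h$ is dropped. For one uncontrolled mode, a constant eigenvalue would force $c-m(c)$ to be a coboundary of the flow.
\end{remark}

\section{The existence of long-run saddle points}

Take any solution of (a)--(c) in Theorem \ref{thm:shapley}, and set
\[
\chi(i):=m(\rho_k)/\lambda\qquad\text{for }i\in D_k .
\]
Let $\mu^*(x,i)$ and $\nu^*(x,i)$ be Borel optimal selectors in \eqref{eq:shapley}, and denote the right side of \eqref{eq:shapley} by $g_i(x)h_i(x)$. Then \eqref{eq:g} holds with $\rho=\rho_k$. For $i\in D_k$ and a.e.\ $x$, the measure $\nu^*(x,i)$ is carried by $B_{U_k}(x,i)$, and
\begin{equation}\label{eq:sel}
\sum_{j\in D_k}M_{ij}(x,a,\nu^*)\frac{h_j}{h_i}\le g_i\le\sum_{j\in D_k}M_{ij}(x,\mu^*,b)\frac{h_j}{h_i}
\end{equation}
for all $a\in A(x,i)$ and $b\in B_{U_k}(x,i)$. We can now prove the main result.

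\begin{thm}\label{thm:main}
Let Assumptions \ref{as:cont} and \ref{as:int} hold, and let $\lambda>0$. For all $x$ in a full set and all $i\in I$, the following statements hold.
\begin{enumerate}
\item[(a)] The Markov strategies
\[
\pi^{*1}_t:=\frac t{1+t}\,\mu^*(x_t,\xi_{t-})+\frac1{1+t}\,\sigma(x_t,\xi_{t-}),\qquad\pi^{*2}_t:=\nu^*(x_t,\xi_{t-})
\]
form a long-run saddle point at $(x,i)$ with value $\chi(i)$. In particular, $\J^*_T(x,i)/T\to\chi(i)$. This convergence also holds in $L^1(m)$.
\item[(b)] For $0<\eps\le1$, the stationary strategy $\pi^\eps:=(1-\eps)\mu^*+\eps\sigma$ satisfies
\[
\liminf_{T\to\infty}\frac1T\inf_{\pi^2}\J_T^{\pi^\eps,\pi^2}(x,i)\ge\chi(i)-\frac{2n\,m(K)}{\lambda}\,\eps .
\]
\item[(c)] If in every state at least one player has only one admissible action, then $\mu^*$ and $\nu^*$ can be chosen deterministic, and $(\mu^*,\nu^*)$ is a long-run saddle point.
\end{enumerate}
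\end{thm}

\begin{proof}
Write $\Lambda_k:=m(\rho_k)$. Fix $\delta>0$. For $i\in D_k$ and $0\le t\le T$, put
\[
z_i(t):=e^{-k\delta T}h_i(x_t)\exp\Big(\int_t^T\rho_k(x_s)\,ds\Big).
\]
Then $\dot z_i=-g_i(x_t)z_i$, and $z_j/z_i=h_j/h_i$ when $i$ and $j$ lie in the same class. By \eqref{eq:birk} and \eqref{eq:g},
\begin{equation}\label{eq:ends}
\ln z_i(0)=(\Lambda_k-k\delta)T+o(T),\qquad-r\delta T-o(T)\le\ln z_i(T)\le0 .
\end{equation}
Since the $\Lambda_k$ are nonincreasing, the same estimates show that, for all large $T$,
\begin{equation}\label{eq:sep}
z_j(t)\ge e^{\delta T/2}z_i(t)\qquad(i\in D_k,\ j\in U_k,\ 0\le t\le T).
\end{equation}

\emph{Step 1: the guarantee of player 2.} Let $w(t):=z(t)\exp(\delta\int_t^TK(x_s)\,ds)$, and let $i\in D_k$. Under $\nu^*$ there are no jumps from $i$ to $U_k$. By \eqref{eq:sep}, for large $T$ we have $w_j\le\delta w_i$ for every $j$ in a later class. Hence \eqref{eq:sel} gives, for almost all $t$ and all $a$,
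\[
\dot w_i+\sum_jM_{ij}(x_t,a,\nu^*)w_j\le w_i\big[-g_i-\delta K+g_i+\delta K\big]=0 .
\]
By Lemma \ref{lem:FK}(a), $\EE^{\pi^1,\nu^*}_{x,i}[Z_T]\le w_i(0)/\min_jw_j(T)$ for every $\pi^1$. Using \eqref{eq:ends} and then letting $\delta\downarrow0$, we obtain
\begin{equation}\label{eq:upper}
\limsup_{T\to\infty}\frac1T\ln\sup_{\pi^1}\EE^{\pi^1,\nu^*}_{x,i}[Z_T]\le\Lambda_k .
\end{equation}

\emph{Step 2: the guarantee of player 1.} We use only the following property of $\sigma$: for a.e.\ $x$,
\begin{equation}\label{eq:punish}
q(U_k|x,i,\sigma,b)>0\qquad\text{if }i\in D_k\text{ and }b\in B(x,i)\setminus B_{U_k}(x,i).
\end{equation}
Let $\eps_t\in(0,1]$ be nonincreasing, with limit $\eps_\infty$ and with $\ln\eps_t=o(t)$. Consider the strategy $\pi^1_t:=(1-\eps_t)\mu^*+\eps_t\sigma$. Put $\Gamma:=\max_i(g_i+K)\ge0$, which is integrable. For $i\in D_k$ and integers $N\ge1$, define
\begin{align*}
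X_i^N(x,b)&:=\sum_{j\in D_k}M_{ij}(x,\mu^*,b)\frac{h_j(x)}{h_i(x)}+Nq(U_k|x,i,\sigma,b),\\
e_N(x)&:=\max_{i\in I}\ \max_{b\in B(x,i)}\big(g_i(x)-X^N_i(x,b)\big)^+ .
\end{align*}
For each $b$, the positive part decreases to zero as $N\to\infty$, by \eqref{eq:sel} or \eqref{eq:punish}. It is continuous in $b$, so $e_N\downarrow0$ a.e.\ by Dini's theorem. Since $e_N\le\Gamma$, we can fix $N$ with $m(e_N)\le\delta$.

Fix a class $D_l$. Define $w_j:=0$ for $j\notin U_{l+1}$, and
\[
w_j(t):=z_j(t)\exp\Big(-\int_t^T\big(e_N(x_s)+\eps_s\Gamma(x_s)\big)\,ds\Big)\qquad\text{for }j\in U_{l+1}.
\]
Let $i\in D_k$ with $k\le l$. For large $T$, \eqref{eq:sep} gives $\eps_tw_j\ge Nw_i$ for all $j\in U_k$ and $t\le T$. Dropping the nonnegative terms from later classes, we get, for almost all $t$ and every $b\in B(x_t,i)$,
\begin{align*}
\sum_jM_{ij}(x_t,\pi^1_t,b)\frac{w_j}{w_i}
&\ge(1-\eps_t)X^N_i(x_t,b)-\eps_tK\\
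&\ge(1-\eps_t)(g_i-e_N)-\eps_tK\\
&\ge g_i-e_N-\eps_t\Gamma=-\frac{\dot w_i}{w_i}.
\end{align*}
Thus $\dot w_i+\sum_jM_{ij}w_j\ge0$ for $i\in U_{l+1}$. For the other modes this inequality is immediate, since $w_i=0$ and $w\ge0$. As $w(T)\le\one_{U_{l+1}}$, Lemma \ref{lem:FK}(a) gives
$\EE^{\pi^1,\pi^2}_{x,i}[Z_T;\,\xi_T\in U_{l+1}]\ge w_i(0)$ for every $\pi^2$. Using \eqref{eq:ends} and then letting $\delta\downarrow0$, we obtain, for $i\in D_l$,
\begin{equation}\label{eq:lower}
\liminf_{T\to\infty}\frac1T\ln\inf_{\pi^2}\EE^{\pi^1,\pi^2}_{x,i}[Z_T;\,\xi_T\in U_{l+1}]\ge\Lambda_l-\eps_\infty m(\Gamma).
\end{equation}
Only countably many functions of $x$ were used, so a single full set serves for all $\delta$ and all $(\eps_t)$.

\emph{Step 3: conclusion.} With $\eps_t=1/(1+t)$, inequalities \eqref{eq:upper} and \eqref{eq:lower} prove that $(\pi^{*1},\pi^{*2})$ is a long-run saddle point. The functions $|\J^*_T|/T$ are bounded by the ergodic averages of $W$, so they are uniformly integrable. This completes (a), and also shows that $\Lambda_k\le m(K)$. Hence $m(\Gamma)\le\sum_im(g_i+K)\le2n\,m(K)$, and $\eps_t\equiv\eps$ gives (b).

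In (c), each optimization in \eqref{eq:shapley} involves only one player, so deterministic selectors exist. Moreover, \eqref{eq:punish} holds with $\mu^*$ in place of $\sigma$. Indeed, if $A(x,i)$ is a singleton then $\mu^*=\sigma$, and if $B(x,i)$ is a singleton then $B(x,i)=B_{U_k}(x,i)$ outside a null set. Step 2 therefore applies to $\pi^1=\mu^*$ with $\eps_\infty=0$.
\end{proof}

The long-run value can be approached from both sides by finite-horizon quantities, without knowledge of the classes. For nonempty $C\subset I$ and avoidable $U\ne I$, set
\[
\underline a^C_T(x):=\ln\min_{j\in C}(\Psi_T(x)\one_C)_j,\qquad
\overline a^U_T(x):=\ln\max_{j\notin U}(\Psi^U_T(x)\one_{I\setminus U})_j .
\]

\begin{corollary}\label{cor:formula}
Under the hypotheses of Theorem \ref{thm:main},
\[
\lambda\chi(i)=\max_{C\ni i}\ \sup_{T>0}\frac{m(\underline a^C_T)}T=\min_{\substack{U\not\ni i\\U\text{ avoidable}}}\ \inf_{T>0}\frac{m(\overline a^U_T)}T .
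\]
For the solution constructed in Theorem \ref{thm:shapley} and $i\in D_k$, the extrema are attained at $C=U_{k+1}$ and $U=U_k$.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:FK}(c), $\overline a^U_{s+t}(x)\le\overline a^U_s(x)+\overline a^U_t(x_s)$, and $\underline a^C$ satisfies the reverse inequality. Both are bounded in absolute value by $\int_0^TK(x_t)\,dt$. So the supremum and infimum over $T$ are limits as $T\to\infty$. For $i\in C\setminus U$, Lemma \ref{lem:FK}(b) gives
\begin{equation}\label{eq:sandwich}
\underline a^C_T(x)\le\lambda\J^*_T(x,i)\le\overline a^U_T(x).
\end{equation}
Hence $\lambda\chi(i)$ lies between the two limits. Equality for $U=U_k$ follows from \eqref{eq:top} and $m(\rho_k)=\Lambda(\mathbb M^{U_k})$. For $C=U_{k+1}$, apply \eqref{eq:lower} with $\eps_\infty=0$ to every $l\le k$. This gives $\liminf_T\underline a^C_T/T\ge m(\rho_k)$ a.e., and uniform integrability finishes the proof.
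\end{proof}

For regular data, the convergence of values has no exceptional initial points. The next result covers irrational linear flows on a torus with real-analytic rates. Its proof uses the semi-uniform subadditive argument found, for example, in \cite{Fu}.

\begin{corollary}\label{cor:uniform}
Let $E$ be a compact metric space, and let $\phi$ be continuous and uniquely ergodic. Suppose that the action sets are finite and independent of $x$, and that $c$ and $q$ are continuous in $x$. Suppose also that each function $q(j|\cdot,i,a,b)$, $j\ne i$, is either identically zero or positive a.e. Then $\J_T^*(x,i)/T\to\chi(i)$ uniformly in $x\in E$.
\end{corollary}

\begin{proof}
We may take $K$ constant. Let $i\in D_k$. For $j\notin U_k$, the set $B_{U_k}(x,j)$ coincides a.e.\ with the fixed set of actions $b$ such that $q(U_k|\cdot,j,a,b)\equiv0$ for all $a$. Use these fixed sets to define $\mathbb M^{U_k}$. Then $\overline a_T:=\overline a_T^{U_k}$ and $\underline a_T:=\underline a_T^{U_{k+1}}$ are continuous, and \eqref{eq:sandwich} holds for every $x$.

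For $T\ge2\tau>0$, cut $[0,T]$ into blocks of length $\tau$ starting at $s\in[0,\tau)$, apply subadditivity, and average over $s$. This gives
\[
\overline a_T(x)\le\frac1\tau\int_0^T\overline a_\tau(x_s)\,ds+4K\tau .
\]
By unique ergodicity, $\limsup_T\sup_x\overline a_T(x)/T\le m(\overline a_\tau)/\tau$. In the same way, $\liminf_T\inf_x\underline a_T(x)/T\ge m(\underline a_\tau)/\tau$. Let $\tau\to\infty$ and use Corollary \ref{cor:formula}.
\end{proof}

\section{Counterexamples}

We first show that risk sensitivity is needed over every flow that moves. The four-mode arrangement follows the examples with compact action sets in \cite{Vi,SV}. Here each player has two actions, and the flow supplies the infinitely many scales. Note that $m$ is either a Dirac measure at a fixed point or nonatomic.

\begin{proposition}\label{prop:neutral}
Let $m$ be nonatomic. There is a game with four modes, at most two actions for each player, perfect information, bounded rates and $c\in\{0,1\}$ with the following property. The value $v_T$ for the risk-neutral payoff $\EE\int_0^Tc\,dt$ satisfies, for a suitable initial mode $i$ and a.e.\ $x$,
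\[
\liminf_{T\to\infty}\frac{v_T(x,i)}T=0,\qquad\limsup_{T\to\infty}\frac{v_T(x,i)}T=1 .
\]
If $E$ is a torus with Lebesgue measure, the rates can be taken $C^\infty$.
\end{proposition}

\begin{proof}
Choose Borel functions $\psi_k:E\to[0,1]$, $k\ge1$, such that the sets $E_k:=\{\psi_k>0\}$ are disjoint and have positive measure. On a torus, take them smooth with $\|\psi_k\|_{C^k}\le2^{-k}$. Put $T_0:=1$. Given $T_{k-1}$, let
\[
\tau_k(x,T):=\sup_{0\le s\le T}\int_s^T\exp\Big(-\frac1{T_{k-1}}\int_s^t\psi_k(x_v)\,dv\Big)dt .
\]
By \eqref{eq:birk}, $\tau_k(x,T)=o(T)$ a.e. Choose $T_k\ge T_{k-1}+1$ so that
\begin{equation}\label{eq:tau}
\tau_k(x,T_k)\le\frac{T_k}{kT_{k-1}^2}
\end{equation}
outside a set of measure $2^{-k}$. For a.e.\ $x$, \eqref{eq:tau} then holds for all large $k$.

The modes are $0,1,0^*,1^*$, and the last two are absorbing. The cost is $0$ in $\{0,0^*\}$ and $1$ in $\{1,1^*\}$. In mode $0$, player 1 either waits, in which case there are no jumps, or tries to leave. Trying produces jumps to $1$ and to $0^*$ at the respective rates
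\[
\sum_{k\text{ even}}\frac{\psi_k(x)}{T_{k-1}},\qquad\sum_{k\text{ even}}\frac{\psi_k(x)}{T_{k-1}T_k^2}.
\]
In mode $1$, player 2 has the same choice, with jumps to $0$ and to $1^*$ and with sums over odd $k$.

Start in mode $0$, let $k$ be large and even, and take the horizon $T_k$. Let player 1 try exactly when $x_t\in E_k$, and let player 2 use any strategy. The probability of reaching $0^*$ is at most $1/T_k$. On $E_l$ with $l<k$, the intensity of the jump $1\to0$ is at most $T_{k-1}^2$ times that of the jump $1\to1^*$, which occurs at most once. On $E_l$ with $l>k$, it is at most $1/T_k$. So the expected number of sojourns in mode $0$ is at most $T_{k-1}^2+2\le3T_{k-1}^2$.

Each sojourn, truncated at $T_k$, has conditional expected length at most $\tau_k(x,T_k)$. The expected time spent in $\{0,0^*\}$ is therefore at most $3T_k/k+1$. Hence $v_{T_k}/T_k\to1$ along even $k$. Exchanging the players gives $v_{T_k}/T_k\to0$ along odd $k$.
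\end{proof}

By Theorem \ref{thm:main}(c) and Remark \ref{rem:sign}, this same game has a deterministic stationary long-run saddle point for every $\lambda\ne0$, from almost every $x$. Next we show that $L^1$ cannot be replaced by weak $L^1$ in Assumption \ref{as:int}, even for bounded costs and a single controller.

\begin{proposition}\label{prop:weak}
Let $\lambda=1$. There are an ergodic flow and a three-mode game, controlled by player 2 alone and with bounded costs, with the following properties. The jump rates are bounded by a function $Y$ that is locally bounded along every orbit and satisfies $m(Y>y)=1/y$ for $y\ge1$. For a suitable initial mode $i$ and a.e.\ $x$,
\[
\liminf_{T\to\infty}\frac{\J^*_T(x,i)}T=0,\qquad\limsup_{T\to\infty}\frac{\J^*_T(x,i)}T=1 .
\]
\end{proposition}

\begin{proof}
Let $(Y_k)_{k\in\mathbb Z}$ be independent, with $\mathbb P(Y_k>y)=1/y$ for $y\ge1$. Take the suspension of the shift with roof one. Thus $x=((Y_k),s)$ with $0\le s<1$, and $Y(x_t):=Y_{\lfloor s+t\rfloor}$. The modes are $0,1,2$, the cost rate equals the mode, and modes $0$ and $2$ are absorbing. In mode $1$, player 2 waits or tries to leave. Trying produces jumps to $0$ at rate $Y$ and to $2$ at rate $Ye^{-Y}$. Start in mode $1$. Clearly $0\le\J^*_T\le T$.

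By the Borel--Cantelli lemma, almost surely $Y_k/k\to\infty$ along a subsequence. For such $k$, take $T=Y_k/2$ and try only during $[k-s,k+1-s)$. Mode $0$ is missed with probability at most $2e^{-Y_k}$. Therefore $\EE[Z_T]\le e^{k+1}+2e^{2T-Y_k}=e^{k+1}+2$, which gives the lower limit.

For $\delta>0$, we have $\mathbb P(\max_{0\le j\le k}Y_j\le\delta k)\to e^{-1/\delta}>0$. By Kolmogorov's zero--one law, $\liminf_kk^{-1}\max_{0\le j\le k}Y_j=0$ almost surely. So for $0<\delta<1$ there are arbitrarily large $T$ with $Y(x_t)\le\delta T$ on $[0,T]$. Fix such a $T$ and any strategy, and let $p$ be the probability of reaching $0$ by time $(1-\delta)T$. Comparing intensities, the probability of reaching $2$ by that time is at least $pe^{-\delta T}$. On that event the total cost is at least $(1+\delta)T$. Hence
\[
\EE[Z_T]\ge\max\{pe^T,(1-p)e^{(1-\delta)T}\}\ge\tfrac12e^{(1-\delta)T},
\]
which gives the upper limit.
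\end{proof}

\begin{remark}
The time dependence of $\pi^{*1}$ in Theorem \ref{thm:main}(a) cannot be removed, even when $E$ is a point. Let mode 2 be absorbing with cost $2$. In mode 1, let $a,b\in\{0,1\}$, let the cost be $(1-a)(1-b)$, and let the rate of jumping to mode 2 be $ab$. Then $D_1=\{2\}$, $D_2=\{1\}$ and $\chi(1)=1$. A stationary strategy that plays $a=1$ with probability $p$ earns $1-p$ against $b\equiv0$. If $p=0$, it earns $0$ against $b\equiv1$. So no stationary strategy of player 1 is optimal.
\end{remark}

\end{document}
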